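# A Short Proof of Gradient Prediction Adaptivity in Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Barik, and Tan showed that, in bandit convex optimization with two-point feedback and gradient predictions $m_t$, their algorithm TP-VR-OPT has expected regret $O(D\sqrt{d\,\mathbb E[S_T]})$ on smooth losses. Here $D$ is the diameter of the domain, $d$ is its dimension, and $S_T=\sum_{t=1}^T\|\nabla f_t(x_t)-m_t\|^2$. We give a short, self-contained proof of this theorem for the same algorithm and parameters. The idea is to join the two query points by a random semicircle. Every point of the semicircle is distributed like the played point, so the prediction error bounds the second moment of the residual estimator directly. No Taylor expansion, gradient-bias estimate, or comparison of gradients at different points is needed. The resulting regret bound improves the original one term by term and does not require a Lipschitz gradient. The same proof covers dynamic regret.

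## I. Introduction

In online convex optimization (OCO), a learner repeatedly picks a point $x_t$ in a convex set $\mathcal X\subset\mathbb R^d$ and pays a convex loss $f_t(x_t)$. It aims to do nearly as well over $T$ rounds as the best fixed point [2]. In *bandit convex optimization* (BCO), it sees only function values [3]. Two values per round suffice for regret $O(\sqrt{dT})$ on Lipschitz losses [4], [5].

This worst-case rate takes no account of what the learner can foresee. When gradients are observed, optimistic algorithms use a prediction $m_t$ of the next gradient and replace $T$ by the total squared prediction error [6], [7]. Wang, Barik, and Tan [1] obtained such a guarantee under two-point feedback. Let

$$
S_T=\sum_{t=1}^T\|\nabla f_t(x_t)-m_t\|^2,\qquad \bar S_T=\mathbb E[S_T].
$$

Their main result [1, Theorem IV.2] bounds the expected regret of their algorithm TP-VR-OPT by $O(D\sqrt{d\bar S_T})$ for $\beta$-smooth losses.

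The algorithm queries two antipodal points $y_t\pm\delta v_t$ of a small sphere and plays the first. The proof in [1] expands $f_t$ around the center $y_t$. It must then bound a Taylor remainder, follow that remainder through both the bias and the second moment, and move the prediction error from $y_t$ back to the played point. This raises a question: *Can the estimator be controlled directly by the prediction error at the played point?*

It can. We write the difference of the two observed values as an integral along a random semicircle of the sphere. Each point on this path has the same law as $x_t$, which produces $\bar S_T$. The velocity of the path is a uniformly random tangent direction, which saves the required factor of $d$.

### A. Main Contributions

- **A Direct Proof of Prediction Adaptivity.** We derive [1, Theorems IV.1 and IV.2] from one lemma about the sphere and the standard one-step inequality for optimistic gradient descent. Both are proved in full. No result of [1] is used.

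- **Removal of the Smoothness Assumption.** The error terms involving $\beta$ never arise. The guarantee holds for all continuously differentiable convex Lipschitz losses, although [1, Remark II.3] argues that smoothness is needed.

- **Application to Dynamic Regret.** One further line recovers [1, Theorem V.1] with the same improvements.

Table I compares the two analyses.

**Table I.** The two analyses of TP-VR-OPT. Here $e_t$ is the conditional mean of $\|\nabla f_t(x_t)-m_t\|^2$ given the past.

| | Wang et al. [1] | This work |
|---|---|---|
| Lipschitz gradient | Required | Not required |
| Mean of the estimator $\hat g_t$ | $\nabla f_t(y_t)$ plus a bias to be bounded | Exactly a ball average of $\nabla f_t$ |
| Second-moment bound for $\hat g_t-m_t$ | $4de_t+(d^2/2+4d)\beta^2\delta^2$ | $5de_t$ |
| Taylor remainder and gradient transfer from $y_t$ to $x_t$ | Used | Not used |
| Auxiliary statements | Seven lemmas and a corollary | Two lemmas |

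### B. Related Works

**Bandit Convex Optimization.** Flaxman, Kalai, and McMahan [3] used the divergence theorem to identify the mean of a spherical gradient estimator. We follow them in this step and in shrinking the domain. The symmetric two-point estimator appears in Agarwal, Dekel, and Xiao [4]. Shamir [5] used concentration of measure to bound its second moment by $O(dL^2)$ for $L$-Lipschitz losses.

**Poincaré Inequalities.** The closest technique to ours is that of Akhavan, Chzhen, Pontil, and Tsybakov [8, Lemma 7]. They bound the second moment using the Poincaré inequality on the sphere, and then use smoothness to pass to the gradient at the center. Dorn et al. [9] also bound it through gradients on the sphere.

Our second-moment inequality is a Poincaré inequality with a non-sharp constant, and we do not claim it as new. Its proof adapts the rotation argument of Maurey and Pisier [10]; see also [11]. Our contribution is to observe that, when the inequality is applied to the loss minus its predicted linear part, its right-hand side is already the quantity summed in $\bar S_T$.

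**Prediction/Optimism Adaptivity.** The optimistic update and its one-step inequality come from [6], [7], and go back to Nemirovski's prox-method [12]. Chiang, Lee, and Lu [13] centered a coordinate-wise two-point estimator at a prediction to obtain gradient-variation bounds, which Yu, Yan, and Zhao [14] later sharpened. The algorithm and theorem studied here are due to [1], whose proof is the only earlier one we know.

## II. Problem Setup and Preliminaries

**Notation.** Norms are Euclidean. We write $\mathcal B$ for the closed unit ball, $\mathbb S^{d-1}$ for the unit sphere, and $\Pi_C$ for projection onto a closed convex set $C$. The domain $\mathcal X$ is compact and convex, has diameter $D$, and contains $r\mathcal B$ for some $r>0$. The regret is

$$
\mathfrak R_T=\sum_{t=1}^T f_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^T f_t(u).
$$

As is implicit in the analysis of [1], the losses are fixed before play. Remark A.3 covers losses chosen adaptively.

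**Assumption II.1 (Lipschitz Continuity and Differentiability).** Each $f_t$ is convex, $L$-Lipschitz, and continuously differentiable on $\mathcal X$.

This is weaker than the hypothesis of [1], which also requires $\beta$-smoothness, meaning that $\nabla f_t$ is $\beta$-Lipschitz. Throughout, we put

$$
\kappa=L+\frac{LD}{r}.
$$

**Two-point bandit feedback.** Fix $\delta\in(0,r)$, and let $\alpha=\delta/r$ and $\mathcal X_\alpha=(1-\alpha)\mathcal X$. Convexity gives

$$
\mathcal X_\alpha+\delta\mathcal B\subseteq(1-\alpha)\mathcal X+\alpha\mathcal X=\mathcal X.
$$

In round $t$, the learner picks $y_t\in\mathcal X_\alpha$ and draws $v_t$ uniformly from $\mathbb S^{d-1}$. It plays $x_t=y_t+\delta v_t$ and sees $f_t(y_t\pm\delta v_t)$.

**History and Prediction.** The $\sigma$-field $\mathcal H_{t-1}$ records everything that precedes the draw of $v_t$, and $v_t$ is independent of it. We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal H_{t-1}]$. The prediction $m_t$ is any $\mathcal H_{t-1}$-measurable vector with $\|m_t\|\le L$.

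## III. Two-Point Feedback: Variance Reduction without Smoothness

### A. The TP-VR-OPT Algorithm

We analyze the algorithm of [1] without modification.

> **Algorithm 1: TP-VR-OPT [1]**
>
> **Input:** $\eta>0$, $\delta\in(0,r)$, and $y'_1\in\mathcal X_\alpha$.
>
> **For** $t=1,\dots,T$:
>
> 1. Receive $m_t$ and set $y_t=\Pi_{\mathcal X_\alpha}(y'_t-\eta m_t)$.
> 2. Draw $v_t$, play $x_t=y_t+\delta v_t$, and query $f_t(y_t\pm\delta v_t)$.
> 3. Set $\hat g_t=m_t+\frac{d}{2\delta}\big(f_t(y_t+\delta v_t)-f_t(y_t-\delta v_t)-2\delta\langle m_t,v_t\rangle\big)v_t$.
> 4. Set $y'_{t+1}=\Pi_{\mathcal X_\alpha}(y'_t-\eta\hat g_t)$.

The analysis rests on the convex *residual loss*

$$
h_t(z)=\frac1\delta f_t(y_t+\delta z)-\langle m_t,z\rangle,\qquad z\in\mathcal B,
$$

which is determined by $\mathcal H_{t-1}$. It describes both the estimator and the prediction error exactly:

$$
\hat g_t-m_t=\frac d2\big(h_t(v_t)-h_t(-v_t)\big)v_t,
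\qquad
\nabla f_t(x_t)-m_t=\nabla h_t(v_t).
\tag{1}
$$

It therefore suffices to compare the antipodal differences of a function with its gradient on the same sphere. Lemma A.1 does this.

### B. Regret Guarantees

We begin with a bound for arbitrary parameters. The proofs are in Appendix A.

**Theorem III.1.** *Under Assumption II.1, for every $\eta>0$ and $\delta\in(0,r)$, TP-VR-OPT satisfies*

$$
\mathbb E[\mathfrak R_T]\le\frac{D^2}{2\eta}+\frac52\,\eta d\,\bar S_T+\kappa\delta T.
\tag{2}
$$

For $\beta$-smooth losses, the upper bound of [1, Theorem IV.1] is

$$
\frac{D^2}{2\eta}+4\eta d\,\bar S_T+\kappa\delta T
+\eta\Big(\frac{d^2}{2}+4d\Big)\beta^2\delta^2T+\frac{Dd\beta\delta T}{2}.
$$

Thus (2) implies that theorem for every choice of parameters. Tuning gives the main result.

**Theorem III.2.** *Let Assumption II.1 hold and let $S>0$. Run TP-VR-OPT with $\eta=D/\sqrt{8dS}$, and suppose that $\bar S_T\le S$.*

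*(a) If $\delta=\min\big\{\frac{\sqrt S}{d\beta T},\frac1{\beta\sqrt T},\frac r2\big\}$ for some $\beta>0$, then*

$$
\mathbb E[\mathfrak R_T]\le 2.3\,D\sqrt{dS}+\frac{\kappa}{d\beta}\sqrt S.
$$

*(b) If $0<\delta\le\min\big\{\frac{D\sqrt{dS}}{2\kappa T},\frac r2\big\}$, then*

$$
\mathbb E[\mathfrak R_T]\le 3D\sqrt{dS}.
$$

With $S=\bar S_T+1$, part (a) has exactly the oracle parameters of [1, Theorem IV.2] and gives its conclusion $\mathbb E[\mathfrak R_T]=O(D\sqrt{d\bar S_T})$. The $O(\cdot)$ has the same meaning as in [1], whose proof absorbs both the "$+1$" and the coefficient $\kappa/(d\beta)$. Part (b) needs neither convention. We state the theorem with an upper bound $S$ because $\bar S_T$ itself depends on the parameters of the run.

**Remark III.3 (Why smoothness is not needed).** In [1, Appendix A], a one-dimensional example has $m=f'(y)=L/3$, while the secant slope between $y\pm\delta$ is $0$. Hence, without smoothness, the prediction error at the *center* does not control the estimator. However, $S_T$ measures the error at the *played point*. In that example $f'(y-\delta)=-L$, so this error is $4L/3$ with probability $1/2$, and $\bar S_T$ already accounts for the discrepancy.

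## IV. Dynamic Regret for TP-VR-OPT

For fixed comparators $u_1,\dots,u_T\in\mathcal X$, define the dynamic regret and path length by

$$
\mathfrak R_T^{\rm dyn}=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big),
\qquad
P_T=\sum_{t=2}^T\|u_t-u_{t-1}\|.
$$

Our argument works one round at a time, so moving comparators affect only the final telescoping sum.

**Theorem IV.1.** *Under Assumption II.1, for every $\eta>0$ and $\delta\in(0,r)$, TP-VR-OPT satisfies*

$$
\mathbb E[\mathfrak R_T^{\rm dyn}]\le\frac{D^2+2DP_T}{2\eta}+\frac52\,\eta d\,\bar S_T+\kappa\delta T.
$$

*If $\eta=\sqrt{(D^2+2DP_T)/(8dS)}$ for some $S>0$ with $\bar S_T\le S$, the right-hand side is at most $2.3\sqrt{dS(D^2+2DP_T)}+\kappa\delta T$.*

Taking $S=\bar S_T+1$ and $\delta$ as in Theorem III.2(a) recovers [1, Theorem V.1].

## V. Conclusion and Future Work

The estimator of TP-VR-OPT and the error $S_T$ are both defined on the sphere of query points. Comparing them there removes the Taylor analysis, and with it the smoothness assumption. We have not revisited the lower bounds of [1] or its coordinate-sampling and doubling variants. One direction for further work is to use the semicircle representation for higher moments and seek high-probability guarantees.

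## Appendix A. Omitted Details of Section III

### A. Useful Lemmas in Section III

**Lemma A.1 (Moments of an Antipodal Difference).** *Let $h$ be convex and continuously differentiable on $\mathcal B$. Let $v$ be uniform on $\mathbb S^{d-1}$, let $b$ be uniform on $\mathcal B$, and put $G=\frac d2\big(h(v)-h(-v)\big)v$. Then*

$$
\mathbb E[G]=\mathbb E[\nabla h(b)],
\qquad
\mathbb E\|G\|^2\le5d\;\mathbb E\|\nabla h(v)\|^2.
$$

*Proof.* Since $v$ and $-v$ have the same law, $\mathbb E[G]=d\,\mathbb E[h(v)v]$. This equals $\mathbb E[\nabla h(b)]$ by the divergence theorem $\int_{\mathbb S^{d-1}}h(v)v=\int_{\mathcal B}\nabla h$, because the area of the sphere is $d$ times the volume of the ball.

For the second moment, first let $d\ge2$. Take $v,w$ to be the first two columns of a uniformly random orthogonal matrix, and set

$$
v_\theta=v\cos\theta+w\sin\theta,
\qquad
w_\theta=\frac{\mathrm dv_\theta}{\mathrm d\theta}=-v\sin\theta+w\cos\theta.
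$$

The path $v_\theta$ runs from $v_0=v$ to $v_\pi=-v$. Multiplying the matrix on the right by a fixed rotation preserves its law, so each pair $(v_\theta,w_\theta)$ is distributed as $(v,w)$. By Cauchy–Schwarz,

$$
\mathbb E\big(h(v)-h(-v)\big)^2
=\mathbb E\Big(\int_0^\pi\langle\nabla h(v_\theta),w_\theta\rangle\,\mathrm d\theta\Big)^2
\le\pi^2\,\mathbb E\langle\nabla h(v),w\rangle^2
\le\frac{\pi^2}{d-1}\,\mathbb E\|\nabla h(v)\|^2.
$$

The last step holds because, given $v$, the vector $w$ is uniform on the unit sphere of $v^\perp$, so $\mathbb E[ww^\top\mid v]=(I-vv^\top)/(d-1)$. Multiply by $d^2/4$ and use $\frac{\pi^2d^2}{4(d-1)}\le\frac{\pi^2d}{2}\le5d$.

If $d=1$, convexity places $G=\frac12(h(1)-h(-1))$ between $h'(-1)$ and $h'(1)$. Hence $G^2\le h'(-1)^2+h'(1)^2=2\,\mathbb E[h'(v)^2]$. ∎

The next lemma is standard [6], [7], [12]. We include its proof for completeness.

**Lemma A.2 (One Optimistic Step).** *Let $C$ be closed and convex, let $\eta>0$, and put $y=\Pi_C(z-\eta m)$ and $z^+=\Pi_C(z-\eta g)$. For every $u\in C$,*

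$$
2\eta\langle g,y-u\rangle\le\|z-u\|^2-\|z^+-u\|^2+\eta^2\|g-m\|^2.
$$

*Proof.* Add the inequalities

$$
\begin{aligned}
2\eta\langle g,z^+-u\rangle&\le2\langle z-z^+,z^+-u\rangle=\|z-u\|^2-\|z^+-u\|^2-\|z-z^+\|^2,\\
2\eta\langle m,y-z^+\rangle&\le2\langle z-y,y-z^+\rangle\le\|z-z^+\|^2-\|y-z^+\|^2,\\
2\eta\langle g-m,y-z^+\rangle&\le\eta^2\|g-m\|^2+\|y-z^+\|^2.
\end{aligned}
$$

The first two use the projection property $\langle p-\Pi_Cp,\,c-\Pi_Cp\rangle\le0$ for $c\in C$. The third is Young's inequality. ∎

### B. Proof of Theorem III.1

Condition on $\mathcal H_{t-1}$ and apply Lemma A.1 to $h_t$. With $\mathbb E_b$ denoting the average over $b\in\mathcal B$, identity (1) gives

$$
\bar g_t:=\mathbb E_t[\hat g_t]=\mathbb E_b[\nabla f_t(y_t+\delta b)],
\qquad
\mathbb E_t\|\hat g_t-m_t\|^2\le5d\;\mathbb E_t\|\nabla f_t(x_t)-m_t\|^2.
\tag{3}
$$

Fix $u\in\mathcal X$ and put $u'=(1-\alpha)u\in\mathcal X_\alpha$. The point $u'+\delta b=u+\alpha(rb-u)$ lies in $\mathcal X$, within distance $\alpha D$ of $u$. Convexity, followed by Jensen's inequality and the Lipschitz bound, gives

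$$
\langle\bar g_t,y_t-u'\rangle
\ge\mathbb E_b\big[f_t(y_t+\delta b)-f_t(u'+\delta b)\big]
\ge f_t(y_t)-f_t(u)-L\alpha D
\ge f_t(x_t)-f_t(u)-\kappa\delta.
\tag{4}
$$

Since $y_t-u'$ is $\mathcal H_{t-1}$-measurable, the left-hand side has the same expectation as $\langle\hat g_t,y_t-u'\rangle$. Lemma A.2 and (3) therefore yield

$$
\mathbb E\big[f_t(x_t)-f_t(u)\big]
\le\frac{\mathbb E\big[\|y'_t-u'\|^2-\|y'_{t+1}-u'\|^2\big]}{2\eta}
+\frac52\,\eta d\;\mathbb E\|\nabla f_t(x_t)-m_t\|^2+\kappa\delta.
\tag{5}
$$

Take $u$ to minimize $\sum_tf_t$, sum over $t$, and use $\|y'_1-u'\|\le D$. ∎

### C. Proof of Theorem III.2

With $\eta=D/\sqrt{8dS}$ and $\bar S_T\le S$, the first two terms of (2) sum to at most

$$
\Big(\sqrt2+\frac5{4\sqrt2}\Big)D\sqrt{dS}\le2.3\,D\sqrt{dS}.
$$

The term $\kappa\delta T$ is at most $\kappa\sqrt S/(d\beta)$ in case (a), and at most $\frac12D\sqrt{dS}$ in case (b). ∎

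**Remark A.3 (Adaptive environments).** Suppose that each $f_t$ is only $\mathcal H_{t-1}$-measurable, so the minimizer $u$ is random. Then (3) still holds, and (4) and Lemma A.2 hold pathwise for all comparators. Only the replacement of $\bar g_t$ by $\hat g_t$ changes.

The vectors $\xi_t=\hat g_t-\bar g_t$ are martingale differences with $\mathbb E_t\|\xi_t\|^2\le\mathbb E_t\|\hat g_t-m_t\|^2$. Since $\|u'\|\le D$, the replacement costs

$$
\mathbb E\sum_t\langle\xi_t,u'-y_t\rangle
=\mathbb E\Big\langle\sum_t\xi_t,\,u'\Big\rangle
\le D\Big(\sum_t\mathbb E\|\xi_t\|^2\Big)^{1/2}
\le D\sqrt{5d\bar S_T}.
$$

Theorems III.1 and III.2 thus remain valid with this term added, and the rate is unchanged.

## Appendix B. Omitted Details of Section IV

### A. Proof of Theorem IV.1

Apply (5) with $u=u_t$ and $u'_t=(1-\alpha)u_t$, and sum over $t$. As in [2], the squared distances add up to at most

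$$
\|y'_1-u'_1\|^2+\sum_{t=2}^T\big(\|y'_t-u'_t\|^2-\|y'_t-u'_{t-1}\|^2\big)\le D^2+2DP_T,
$$

because $z\mapsto\|y'_t-z\|^2$ is $2D$-Lipschitz on $\mathcal X$. The tuned bound follows from the computation in the proof of Theorem III.2, with $\sqrt{D^2+2DP_T}$ in place of $D$. ∎
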